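# A Universal Bound on Posterior Match Probabilities, with Minimax Rates for Shuffled Monotone Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two files list the same $n$ units in unrelated orders. Each unit has a contextual variable $Z$ in the first file and $Z'$ in the second, and the pairs $(Z,Z')$ are i.i.d. with a known but arbitrary law. Let $K$ be the likelihood ratio of this law against the product of its marginals, and let $N=E\min(n,K)$. The posterior probability that two records match is a ratio of permanents. We prove that its excess over $C\min(1,K/n)$, summed over all pairs of records, has expectation at most $CN$, where $C$ is universal. It follows that matching each record to its most likely partner, ignoring the one-to-one constraint, always attains a fixed fraction of the best possible expected number of correct matches. We apply the bound to the estimation of a bounded monotone regression function, when the contextual variables are independent of the covariate and the noise. If the noise is centered, has bounded variance and is otherwise unknown, the minimax $L_1$ risk is of order $N^{-1/3}$. If the noise is known, and is Gaussian or symmetric Gamma of order $\beta>3/2$, the order is the smaller of $N^{-1/3}$ and the deconvolution rate.

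## 1 Introduction

A covariate and a response are often stored in different files, and the key that would join them has been lost or removed. Some clues usually remain, such as a date of birth, a misspelled name or a few bits of a hash. We ask how much of the lost key these clues give back.

Consider the model $Y=m_0(X)+\epsilon$ with $m_0$ non-decreasing. From $n$ linked pairs, $m_0$ can be estimated at the rate $n^{-1/3}$. Carpentier and Schlüter (2016) observed that it can also be estimated without links, by deconvolution, if the noise law is known. Rigollet and Weed (2019) found the minimax rate $\log\log n/\log n$ for shuffled data with Gaussian noise, and Durot and Mukherjee (2024) treated vanishing noise. Balabdaoui, Doss and Durot (2021) obtained rates for a minimum contrast estimator. They left open how to use data that are partly linked (their Section 7.1), and what can be gained by linking through imperfect contextual variables (their Section 9, item 4). We answer both questions at the level of minimax rates, for shuffled data and contextual variables independent of $(X,\epsilon)$.

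The main obstacle is a question about matching. Since Fellegi and Sunter (1969), record linkage has scored two records by their likelihood ratio $K$. When both files contain the same units, however, every record must have exactly one partner. A link can then be forced by elimination, through a chain of deductions involving the whole sample. This is the broken sample problem of DeGroot, Feder and Goel (1971). A minimax lower bound has to show that such deductions add little.

Recovery of the matching has been studied in detail for Gaussian and geometric models (Dai, Cullina and Kiyavash, 2019; Kunisky and Niles-Weed, 2022; Fan, Wee and Yang, 2026). For general laws, Bai and Hsing (2005) and Jiao, Wu and Xu (2025) studied when dependence between the files can be detected. For exactly recorded batch labels, Beier et al. (2024) and Bi, Schmitzer and Stier (2026) estimate the joint law by a pseudo-likelihood. These results do not give the size of the posterior match probabilities for a general law.

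Our main result, Theorem 1, does so with no assumption on the law of $(Z,Z')$. It covers every dimension, singular laws, and laws that change with $n$. Section 2 states it and describes the proof. Section 3 derives a bound on the Fisher information in the two files, and Section 4 gives the minimax rates. Section 5 lists open questions. Proofs are in the appendices.

## 2 The Posterior Match Probabilities

### 2.1 Setup and Notation

**Assumption A0.** We observe $(X_i,Z_i)_{i\le n}$ and $(Y_j,Z'_j)_{j\le n}$. For an unobserved uniform permutation $\pi$, the vectors $(X_i,Y_{\pi(i)},Z_i,Z'_{\pi(i)})$ are i.i.d. copies of $(X,Y,Z,Z')$, independent of $\pi$. The variables $Z$ and $Z'$ take values in standard Borel spaces, and their joint law $\Lambda$ is known.

Let $\Lambda_\otimes$ be the product of the marginals of $\Lambda$. Let $K=d\Lambda/d\Lambda_\otimes$, with $K=\infty$ on a $\Lambda_\otimes$-null set that carries the singular part of $\Lambda$. Define
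$$q=\min(1,K/n),\qquad q_{ij}=q(Z_i,Z'_j),\qquad N=E\min\{n,K(Z,Z')\}.$$
We call $N$ the *effective number of links*. Since $E(1/K)\le1$, Jensen's inequality gives $1/2\le N\le n$. The posterior match probabilities are
$$Q_{ij}=\Pr\big(\pi(i)=j\mid Z_1,\dots,Z_n,Z'_1,\dots,Z'_n\big).$$
From the definition of $Q$ and the inequality $nq\,d\Lambda_\otimes\le d\Lambda$,
$$E\sum_{i,j}q_{ij}Q_{ij}=N,\qquad E\sum_{i,j}q_{ij}^2\le 2N.\tag{1}$$
The letter $C$ denotes a constant that may change from line to line. Except in Section 4 and Appendix C, it is universal.

### 2.2 The Main Bound

**Theorem 1.** *Under Assumption A0, for every $\Lambda$ and every $n\ge1$,*
$$E\sum_{i,j}\big(Q_{ij}-Cq_{ij}\big)_+\le CN.$$

Let $M^*$ be the largest expected number of correct matches attained by any rule based on the $Z_i$ and $Z'_j$. Let $M$ be the expected number of correct matches when each $i$ is assigned a $j$ that maximizes $K(Z_i,Z'_j)$. Neither rule has to be one-to-one.

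**Corollary 1.** *Under Assumption A0, for every $\Lambda$ and $n$:*

1. $N/2\le E\sum_{i,j}Q_{ij}^2\le CN$;
2. $\tfrac n3E\max_jq_{1j}\le M\le M^*\le C\,nE\max_jq_{1j}$.

The sum in part 1 is the expected number of correct links in a draw from the posterior. Part 2 says that the one-to-one constraint improves the number of correct matches by at most a universal factor. It says nothing about the number of errors when nearly all matches are correct.

Theorem 1 cannot hold entry by entry. If $Z=Z'$ is uniform on $B$ values, a unit that is alone in its block has $Q_{ij}=1$, however small $q_{ij}=B/n$ is.

### 2.3 Main Steps of the Proof

It is enough to treat finitely many values and a Poisson number of units. The *types* $u,v,w$ then range over the disjoint union of the ranges of $Z$ and $Z'$. A *link* is a pair of types from opposite sides. Given link intensities $\lambda(u,v)=\lambda(v,u)$, discard types of zero intensity and put
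$$\lambda(u)=\sum_v\lambda(u,v),\quad P(u,v)=\frac{\lambda(u,v)}{\lambda(u)},\quad k(u,v)=\frac{\lambda(u,v)}{\lambda(u)\lambda(v)},\quad N_\lambda=\sum_{\rm links}\lambda\cdot(k\wedge1).$$
For $\lambda=n\Lambda$ we have $k=K/n$ and $N_\lambda=N$.

A *configuration* is a finite multiset of types, whose elements we call records. Let $S(\gamma,\eta)$ be the configuration obtained from independent Poisson numbers of links, with means $\gamma(u,v)$, and of unmatched records, with means $\eta(u)$. Each link contributes two records, and the configuration does not show which records are linked.

For a random configuration $S$ with law $\mathcal L_S$ and a finite measure $\xi$ on configurations, define
$$H(S,\xi)=E\log\frac{\mathcal L_S(S)}{(\mathcal L_S*\xi)(S)}.$$
This divergence measures how visible it is that records drawn from $\xi$ have been added to $S$. Write $\mathbf o$ for the unit mass at the empty configuration, and $P_u$ for the law of a single record drawn from $P(u,\cdot)$.

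Our model has no unmatched records, but we introduce about $N_\lambda$ of them as a device. Let
$$\bar k(u)=\sum_vP(u,v)\,(k(u,v)\wedge1),\qquad\theta=(\bar k+P\bar k)\wedge1.$$
Then $\sum_u\lambda(u)\theta(u)\le4N_\lambda$. The first step shows that this small supply of unmatched records hides one added record.

**Proposition 1.** *For $0<\tau\le1$ let $\ell=1+\log(1/\tau)$ and $a_\tau(u)=H\big(S(\lambda/4,\tau\lambda\theta),\,\tau\theta(u)\mathbf o+P_u\big)$. Then*
$$\sum_u\lambda(u)\,\big(a_\tau(u)-C\ell\big)_+^2\le C\ell^2N_\lambda .$$

The second step removes the unmatched records, by integrating an entropy around a closed path in the space of intensities.

**Proposition 2.** *Let $\Delta(u,v)=H\big(S(\lambda,0),\,k(u,v)\mathbf o+P_u*P_v\big)$. The links with $\Delta>C$ have total intensity at most $2N_\lambda$.*

For $S=S(\lambda,0)$ let $L_{uv}=(\mathcal L_S*P_u*P_v)(S)/\mathcal L_S(S)$, so that $\Delta=-E\log(k+L_{uv})$. We will see that a true link of type $(u,v)$ has posterior probability distributed as $k/(k+L_{uv})$. The last step turns Proposition 2 into a bound on the lower tail of $L_{uv}$.

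**Proposition 3.** $\sum_{\rm links}\lambda(u,v)\,E(1-CL_{uv})_+\le CN_\lambda$.

The use of unmatched vertices and alternating paths is familiar from monomer–dimer systems and the approximation of permanents (Heilmann and Lieb, 1972; Jerrum and Sinclair, 1989). The averaging argument behind Proposition 3 is the one used to prove the information inequality of Stam (1959).

## 3 The Fisher Information in the Two Files

In this section $X$ and $Y$ take values in arbitrary spaces and may depend on $(Z,Z')$.

**Assumption A1.** There are probability measures $G_1,G_2$ and a number $c>0$ such that the conditional law of $(X,Y)$ given $(Z,Z')$ is always at least $c\,G_1\otimes G_2$.

Keep $\Lambda$ fixed and perturb this conditional law in a direction $s(x,y\mid z,z')\,G_1\otimes G_2$, where $s$ has integral zero. The score of one unit is the density of this direction with respect to the conditional law. The Fisher information $\mathcal I$ is the second moment of the conditional expectation, given the two files, of the sum of the $n$ scores. Put
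$$s_1=\int s\,dG_2,\qquad s_2=\int s\,dG_1,\qquad s_0=s-s_1-s_2,$$
and let $\|\cdot\|$ be the norm of $L_2(G_1\otimes G_2)$.

**Theorem 2.** *Under Assumptions A0 and A1,*
$$\mathcal I\le\frac C{c^2}\Big(nE\|s_1\|^2+nE\|s_2\|^2+N\sup_{z,z'}\|s_0\|^2\Big).$$
*Suppose in addition that the conditional law and $s$ do not depend on $(z,z')$, and that the law of $(X,Y)$ has marginals $G_1,G_2$ and is at most $c^{-1}G_1\otimes G_2$. Then the reverse inequality holds with the constant $c/C$.*

In the second case, the files carry as much information as $n$ observations on each marginal together with $N$ linked pairs. The proof reduces to the case of independent $X$ and $Y$, at which DeGroot and Goel (1980) computed the information in a broken normal sample.

## 4 Minimax Rates for Monotone Regression

**Assumption A2.** $Y=m_0(X)+\epsilon$, where $m_0:[0,1]\to[-1,1]$ is non-decreasing and $X$ has a continuous distribution function $F_0$ on $[0,1]$. Moreover $X$, $\epsilon$ and $(Z,Z')$ are independent.

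For a class $\mathcal E$ of noise laws, let
$$R_n(\mathcal E,\Lambda)=\inf_{\widehat m}\,\sup\,E\int|\widehat m-m_0|\,dF_0,$$
where the supremum is over $m_0$, $F_0$ and the noise law in $\mathcal E$. The constants in $\asymp$ and $\lesssim$ depend on $\mathcal E$, but not on $n$ or $\Lambda$.

### 4.1 Rate Under Unknown Noise

**Theorem 3.** *Let Assumptions A0 and A2 hold, and let $\mathcal E$ consist of all centered laws with variance at most $\sigma^2$, where $\sigma>0$. Then, for $n\ge3$ and every $\Lambda$,*
$$R_n(\mathcal E,\Lambda)\asymp N^{-1/3}.$$

The rate is attained without computing any matching. Let $n_1=\lceil n/2\rceil$, $N_1=Nn_1/n$ and $d=\lceil N^{1/3}\rceil$. Split $[0,1]$ into $d$ intervals at the order statistics of $X_{n_1+1},\dots,X_n$ of ranks $\lfloor l(n-n_1+1)/d\rfloor$, $0<l<d$. Let $W$ be the matrix $(q_{ij})_{i\le n_1,\,j\le n}$ with its rows and columns centered. On an interval $I$ of the partition, set
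$$\widehat m=\bar Y+\frac d{N_1}T_I,\qquad T_I=\sum_{i\le n_1}\sum_{j\le n}W_{ij}\mathbf 1_I(X_i)Y_j,\tag{2}$$
and truncate $\widehat m$ to $[-1,1]$.

### 4.2 Rate Under Known Noise

**Theorem 4.** *Let Assumptions A0 and A2 hold, and let $\mathcal E$ consist of a single law of one of the following kinds:*

1. *a centered Gaussian law, in which case $\rho_n=\log\log n/\log n$;*
2. *a symmetric Gamma law with characteristic function $(1+b^2t^2)^{-\beta/2}$, $b>0$, $\beta>3/2$, in which case $\rho_n=n^{-1/(2\beta+1)}$.*

*Then, for $n\ge3$ and every $\Lambda$,*
$$R_n(\mathcal E,\Lambda)\asymp\min\{N^{-1/3},\rho_n\}.$$

Here are some values of $N$.

| Contextual variables | $N$ |
|---|---|
| None | $1$ |
| A common label, uniform on $B$ values | $\min(n,B)$ |
| A unique key with probability $p$, otherwise blank in both files | $np+\min\{1,n(1-p)\}$ |
| A label uniform on $n$ values, copied with probability $p$ and otherwise redrawn | $1+(n-1)p^2$ |
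| Standard Gaussian vectors in $\mathbb R^D$ with coordinatewise correlation $\varrho$ | increases to $(1-\varrho^2)^{-D}$ as $n\to\infty$ |

We close the section with three comments.

- With unknown noise, uniformly consistent estimation is possible if and only if $N\to\infty$. The fraction of records that can be matched correctly may tend to zero.
- With Gaussian noise, a common label of $3\log_2\log n$ random bits already gives a faster rate than deconvolution, and the noise law need not be known. With Laplace noise, the contextual variables improve the rate exactly when $N\gg n^{3/5}$.
- The third row is the semi-supervised problem. For the noise laws of Theorem 4, using the linked and unlinked parts together improves on the better of the two by at most a constant factor in minimax risk.

## 5 Conclusions and Directions for Future Research

For every joint law of the contextual variables, pairwise likelihood ratios control the posterior of the matching up to a universal constant and an expected excess of order $N$. Three questions remain open here.

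1. Our constants are large. The best bound on $M^*/M$ is unknown.
2. Theorems 3 and 4 assume that $(Z,Z')$ is independent of $X$. Theorem 2 bounds the information without this assumption, but we have not determined the corresponding minimax rate.
3. The estimator (2) uses $\Lambda$. We have not studied the cost of estimating it.

## Appendix A. Proofs for Section 2

### A.1 Preliminaries

The quantity $H(S,\xi)$ is non-increasing in $\xi$, and $H(S,c\xi)=H(S,\xi)-\log c$. By the log-sum inequality, the divergence of a probability measure from a finite measure does not increase when the same map is applied to both. Hence $H(S,\xi)\ge-\log|\xi|$, where $|\xi|$ is the total mass. For independent $S$ and $S'$ we also get
$$H(S+S',\xi*\xi')\le H(S,\xi)+H(S',\xi'),\qquad H(S+S',\xi)\le H(S,\xi).\tag{3}$$

For $S=S(\gamma,\eta)$ put $J(s)=s!\,\mathcal L_S(s)$, where $s!=\prod_us(u)!$. Write $s+u$ for $s$ with one more record of type $u$. Let
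$$\zeta_u=\eta(u)\mathbf o+\sum_v\gamma(u,v)\delta_{\{v\}},\qquad\zeta_{uv}=\gamma(u,v)\mathbf o+\zeta_u*\zeta_v.$$
The generating function of $S$ is $\exp\{\sum\gamma(u,v)(t_ut_v-1)+\sum\eta(u)(t_u-1)\}$. Differentiating it once and twice gives
$$J(s+u)=s!\,(\mathcal L_S*\zeta_u)(s),\qquad J(s+u+v)=s!\,(\mathcal L_S*\zeta_{uv})(s).\tag{4}$$

In this appendix $\|f\|^2=\sum_u\lambda(u)f(u)^2$. The reversible kernel $P$ is a contraction for this norm, and $\|\theta\|^2\le\|\sqrt\theta\|^2\le4N_\lambda$.

### A.2 Proof of Proposition 1

Fix $\tau$, and put $A=256$ and $c_\tau=\log\{A(1+A/\tau)\}\le C\ell$. For $0<\alpha\le1/4$ define
$$S_\alpha=S(\alpha\lambda,\tau\lambda\theta),\qquad\xi_u=\tau\theta(u)\mathbf o+P_u,\qquad e_\alpha(u)=\big(H(S_\alpha,\xi_u)-c_\tau\big)_+.$$
We have to bound $\|e_{1/4}\|$. Since $H(S_\alpha,\xi_u)\le-\log(\tau\theta(u))$, the function $e_\alpha$ is bounded uniformly in $\alpha$ and vanishes where $\theta\ge1/A$.

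Call an oriented link $(v,w)$ *ordinary* if $k(v,w)\le A\theta(w)$. Call $u$ *terminal* if, in two steps $u\to v\to w$ of the chain $P$, the link $(v,w)$ is ordinary with probability at least $1/A$.

*Step 1: breaking one link.* Fix $u$ and $\alpha\le1/8$. If $u$ is terminal, let $G$ be the set of ordinary links and $p=1/A$. Otherwise let $G=\{(v,w):k(v,w)\le1\}$ and $p=1$.

Write $S_{2\alpha}$ as $S_\alpha$ plus the records of an independent Poisson family $R$ of links with intensity $\alpha\lambda$. Orient each link of $R$ as $(v,w)$, with $v$ on the side opposite to $u$, and give it the weight $k(u,v)\mathbf 1_G(v,w)$. Let $F$ be the total weight.

Replacing $k$ by $k\wedge1$ in the weights gives $F'\le F$ with $EF'\ge\alpha(p-\theta(u))$ and $\operatorname{Var}F'\le\alpha\theta(u)$. For the mean, we use that the first step of the chain has $k>1$ with probability at most $\bar k(u)$, and the second with probability at most $P\bar k(u)$. Therefore $E(\alpha p-F)_+^2\le4\alpha\theta(u)$. For the event $\Omega=\{F\ge\alpha p/2\}$ this gives
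$$\Pr(\Omega^c)\le C\theta(u)/\alpha,\qquad E\big[\log(\alpha p/F);\Omega\big]\le C\sqrt{\theta(u)/\alpha}.\tag{5}$$

On $\Omega$, choose a link $(v,w)$ of $R$ with probability proportional to its weight, and let $R^-$ be the remaining links. By the form of the Poisson probabilities, an outcome $(R^-,v,w)=(r,v,w)$ in $\Omega$ has probability
$$\mathcal L_R(r)\,P(u,v)P(v,w)\mathbf 1_G(v,w)\,\alpha/F.\tag{6}$$

We now compare two measures on an enlarged space. The first is the law of $(R,S_\alpha)$ on $\Omega^c$ and of $(R^-,v,w,S_\alpha+w)$ on $\Omega$. The second gives mass $\tau\theta(u)\mathcal L_R(r)\mathcal L_{S_\alpha}(s)$ to $(r,s)$, and mass
$$\mathcal L_R(r)\,P(u,v)\,\mathcal L_{S_\alpha}(s)\,\kappa(w\mid v,s)$$
to $(r,v,w,s)$. Here $\kappa$ is a sub-probability kernel, chosen below.

Map $(r,s)$ to the records of $r$ plus $s$, and $(r,v,w,s)$ to the records of $r$ plus $v$ plus $s$. The image of the first measure is $\mathcal L_{S_{2\alpha}}$. The image of the second is at most $\mathcal L_{S_{2\alpha}}*\xi_u$. The log-sum inequality, (5) and (6) yield
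$$H(S_{2\alpha},\xi_u)\le\frac{C\ell\sqrt{\theta(u)}}\alpha+E\Big[\log\frac Vp\,;\Omega\Big],\qquad V=\frac{P(v,w)\,\mathcal L_{S_\alpha}(S_\alpha)}{\mathcal L_{S_\alpha}(S_\alpha+w)\,\kappa(w\mid v,S_\alpha+w)}.\tag{7}$$
We used $\theta\log\{1/(\tau\theta)\}\le\ell\sqrt\theta$. Note that $S_\alpha$ is independent of $(R,v,w)$.

*Step 2: terminal $u$.* Apply Step 1 with $S_\alpha$ kept, in the enlarged space, as the pair formed by its linked records and its unmatched records $T$. The record $w$ is added to $T$.

Let $\kappa$ choose an unmatched record, giving a record of type $w'$ the weight $k(v,w')/(\tau\theta(w'))$. Let $B$ be the total weight in $T+w$. Since $(t(w)+1)\mathcal L_T(t+w)=\tau\lambda(w)\theta(w)\mathcal L_T(t)$, we find $V=B$. As $(v,w)$ is ordinary, $E(B\mid R,v,w)\le1+A/\tau$. By Jensen's inequality, the expectation in (7) is at most $c_\tau$.

*Step 3: non-terminal $u$.* Let $\kappa$ choose among all records, with weights $k(v,w')$, and let $B$ be the total weight in $S_\alpha+w$. By (4),
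$$(s(w)+1)\,\mathcal L_{S_\alpha}(s+w)\ge\alpha\lambda(w)\,(\mathcal L_{S_\alpha}*\xi_w)(s).$$
Also $E(B\mid R,v,w)\le\alpha+P\theta(v)+k(v,w)$. It follows that
$$E(\log V\mid R,v,w)\le H(S_\alpha,\xi_w)+\frac{P\theta(v)+k(v,w)}\alpha .$$
By (6), the law of $(v,w)$ on $\Omega$ is at most $2P(u,v)P(v,w)\mathbf 1_G$. So the expectation in (7) is at most
$$c_\tau+2P^2e_\alpha(u)+2\big(P^2\theta(u)+P\theta(u)\big)/\alpha.$$

*Step 4: contraction.* Let $U$ be the set of non-terminal types. Steps 2 and 3 show that
$$\|e_{2\alpha}\|\le2\|\mathbf 1_UP^2e_\alpha\|+C\ell\sqrt{N_\lambda}/\alpha .$$
Restrict the kernel $\mathbf 1_U(u)\sum_vP(u,v)P(v,w)$ to $\theta(w)<1/A$, which is allowed because $e_\alpha$ vanishes elsewhere. Split it into two kernels, according to whether $(v,w)$ is ordinary.

The ordinary part has row sums at most $1/A$, by the definition of $U$, and it maps the measure $\lambda$ to at most $\lambda$. The other part has row sums at most $1$, and it maps $\lambda$ to at most $\lambda/A$. Indeed, in that part $k(v,w)\wedge1>A\bar k(w)$, an event of probability at most $1/A$ under $P(w,\cdot)$.

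By the Cauchy–Schwarz inequality, each part has operator norm at most $A^{-1/2}=1/16$. Thus
$$\|e_{2\alpha}\|\le\tfrac14\|e_\alpha\|+C\ell\sqrt{N_\lambda}/\alpha.$$
Iterate over $\alpha=1/8,1/16,\dots$. Since $\|e_\alpha\|$ is bounded and $\sum_j4^{-j}2^j<\infty$, we obtain $\|e_{1/4}\|\le C\ell\sqrt{N_\lambda}$. $\square$

### A.3 Proof of Proposition 2

Let $\nu\le\lambda/2$ be a link intensity of total mass $N_\lambda$. We show that $\sum\nu\Delta\le C_0N_\lambda$ for a universal $C_0$. This suffices: if the links with $\Delta>C_0$ had intensity above $2N_\lambda$, we could place $\nu$ on them.

For $x,t\in[0,1]$ let $S_{x,t}=S(\lambda-(1-x)\nu,\,t\lambda\theta)$. Let $\Phi(x,t)=-E\log J(S_{x,t})$, where $J$ is computed at the same intensities. The derivative of an expectation with respect to a Poisson mean is the expected effect of adding one point, and the score has mean zero. Hence (4) gives
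$$\partial_x\Phi=\sum_{\rm links}\nu(u,v)H(S_{x,t},\zeta_{uv}),\qquad\partial_t\Phi=\sum_u\lambda(u)\theta(u)H(S_{x,t},\zeta_u)\quad(t>0).$$
Differentiation is legitimate because the support is locally constant in these directions, and on it $|\log J(s)|$ grows at most polynomially. Moreover $\Phi$ is continuous at $t=0$. Indeed, $\Phi$ is the entropy of $S_{x,t}$ minus $E\log S_{x,t}!$, and the entropy of the unmatched records tends to zero with $t$.

The link intensity always lies between $\lambda/2$ and $\lambda$. We bound the derivatives on the four sides of the unit square.

- On $t=0$ we have $\zeta_{uv}\le\lambda(u)\lambda(v)(k\mathbf o+P_u*P_v)$. By (3), $H(S_{x,0},\zeta_{uv})\ge\Delta(u,v)-\log\{\lambda(u)\lambda(v)\}$.
- On $x=1$ we have $|\zeta_u|\le2\lambda(u)$. So $H(S_{1,t},\zeta_u)\ge-\log\{2\lambda(u)\}$.
- On $x=0$ we have $\zeta_u\ge\frac12\lambda(u)(t\theta(u)\mathbf o+P_u)$. So $H(S_{0,t},\zeta_u)\le a_t(u)-\log\{\lambda(u)/2\}$.
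- On $t=1$ we have $\zeta_{uv}\ge\zeta_u*\zeta_v$, and $S_{x,1}$ contains two independent copies of $S(\lambda/4,\lambda\theta/2)$. By (3), $H(S_{x,1},\zeta_{uv})\le a_{1/2}(u)+a_{1/2}(v)-\log\{\lambda(u)\lambda(v)/4\}$.

Compute $\Phi(1,1)-\Phi(0,0)$ along the first two sides and along the last two. The terms in $\log\lambda$ cancel, and
$$\sum\nu\Delta\le N_\lambda\log4+\sum_u\nu(u)a_{1/2}(u)+\sum_u\lambda(u)\theta(u)\Big(\log4+\int_0^1a_t(u)\,dt\Big),$$
where $\nu(u)=\sum_v\nu(u,v)$.

Both $\nu(u)$ and $\lambda(u)\theta(u)$ are weights $\mu(u)\le\lambda(u)$ of total mass at most $4N_\lambda$. For such weights, Proposition 1 and the Cauchy–Schwarz inequality give $\sum\mu\,a_t\le C\{1+\log(1/t)\}N_\lambda$. This is integrable in $t$. $\square$

### A.4 Proof of Proposition 3

For an integer $r\ge1$, let $L^{(r)}_{uv}$ and $\Delta^{(r)}$ be the quantities associated with the intensity $\lambda/r$. This change leaves $P$ unchanged and replaces $k$ by $rk$. Also $N_{\lambda/r}\le N_\lambda$.

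For a small $c_1>0$, let $\mathcal B_r$ be the set of links with $\Pr(L^{(r)}_{uv}\ge c_1)<1/2$. Since $EL^{(r)}_{uv}\le1$, a link in $\mathcal B_r$ with $rk\le c_1$ satisfies
$$-\Delta^{(r)}\le\tfrac12\log(2c_1)+2.$$
Fix $c_1$ so small that this forces $\Delta^{(r)}>C_0$. By Proposition 2, these links have $\lambda$-mass at most $2rN_\lambda$. The links with $rk>c_1$ have mass at most $rN_\lambda/c_1$. Thus $\lambda(\mathcal B_r)\le CrN_\lambda$.

Write $S=S(\lambda,0)$ as a sum of $r$ independent copies of $S(\lambda/r,0)$, and let $\bar L$ be the average of the $r$ corresponding copies of $L^{(r)}_{uv}$. Adding records to one summand adds them to the sum, so $E(\bar L\mid S)\le L_{uv}$. For a link outside $\mathcal B_r$, the inequalities of Jensen and Hoeffding give
$$E(1-4L_{uv}/c_1)_+\le E(1-4\bar L/c_1)_+\le\exp(-r/8).$$

Classify the links by the first $j\ge0$ for which they belong to $\mathcal B_{2^j}$. Those that belong to none contribute zero. Therefore
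$$\sum\lambda\,E(1-4L_{uv}/c_1)_+\le\lambda(\mathcal B_1)+\sum_{j\ge1}\lambda(\mathcal B_{2^j})\exp(-2^{j-4})\le CN_\lambda.\qquad\square$$

### A.5 Proof of Theorem 1

Suppose first that $\Lambda$ has finite support, and take $\lambda=n\Lambda/2$. Then $k\wedge1\le2q$ and $N_\lambda\le N$.

Without unmatched records, $J(s)$ is a constant times the permanent of the matrix of intensities $\lambda$ between the records of $s$. So, in the configuration $s+u+v$, two given records of types $u$ and $v$ are linked with posterior probability $\lambda(u,v)J(s)/J(s+u+v)$. By (4), this equals $k/(k+L_{uv})$ evaluated at $s$.

By the Mecke formula, the configuration left after removing a true link is distributed as $S(\lambda,0)$. Taking $C\ge1$, we obtain in the Poisson model
$$E\sum_{i,j}\big(Q_{ij}-C(k_{ij}\wedge1)\big)_+=E\sum_{\text{true links}}\Big(1-\frac{C(k_{ij}\wedge1)}{Q_{ij}}\Big)_+\le\sum\lambda\,E(1-CL_{uv})_+\le CN.$$

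For a sample of fixed size $m$, let $\varphi(m)=E\sum_j(Q_{1j}-2Cq_{1j})_+$, with $q$ still defined from $n$. Revealing $\pi(m)$ leaves a sample of size $m-1$. By Jensen's inequality, $\varphi$ is therefore non-increasing. If $m$ is Poisson with mean $n/2$, the last display gives
$$CN\ge E[m\varphi(m)]\ge\varphi(n)\,\tfrac n2\Pr(m\le n-1)\ge n\varphi(n)/4.$$
This is the theorem for finitely supported $\Lambda$.

In general, discretize $Z$ and $Z'$ along increasing finite partitions that generate their $\sigma$-fields. By martingale convergence, the discretized $Q_{ij}$ converge to $Q_{ij}$, and the discretized likelihood ratios converge to $K$ almost everywhere for $\Lambda+\Lambda_\otimes$. Bounded convergence completes the proof. $\square$

### A.6 Proof of Corollary 1

The lower bound in part 1 follows from (1) and the Cauchy–Schwarz inequality. For the upper bound, use $Q^2\le CqQ+(Q-Cq)_+$, together with (1) and Theorem 1.

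For part 2, let $q^*=\max_jq_{1j}$. Since $N\le nEq^*$, Theorem 1 gives
$$M^*=E\sum_i\max_jQ_{ij}\le CnEq^*.$$
Given only $Z_1$ and $Z'_1,\dots,Z'_n$, the posterior of $\pi(1)$ is proportional to $K(Z_1,Z'_j)$. Its largest value is at least $q^*/\sum_jq_{1j}$. Hence
$$\frac Mn\ge E\frac{q^*}{\sum_jq_{1j}}\ge\frac{(Eq^*)^2}{E\big(q^*\sum_jq_{1j}\big)}.$$
In the denominator, the term $j=\pi(1)$ contributes at most $Eq^*$. For the other terms, use $q^*\le q_{1j}+\max_{l\ne j}q_{1l}$ and conditional independence given $Z_1$ and $\pi$. As $nq\,d\Lambda_\otimes\le d\Lambda$, they contribute at most $2Eq^*$. $\square$

## Appendix B. Proof of Theorem 2

By Assumption A1, we can generate the data by declaring each unit *free* with probability $c$, independently of $(Z,Z')$, and drawing $(X,Y)$ from $G_1\otimes G_2$ for the free units. The score of a unit is then the conditional expectation of $c^{-1}s\mathbf 1_{\rm free}$ given $(X,Y,Z,Z')$. Thus
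$$\mathcal I=c^{-2}E\Big\{E\Big(\sum_{\rm free}(s_1+s_2+s_0)\,\Big|\,\text{files}\Big)\Big\}^2.$$
The sums of $s_1$ and $s_2$ have second moments at most $nE\|s_1\|^2$ and $nE\|s_2\|^2$.

For the sum of $s_0$, also reveal which records are free. This can only increase the second moment of the conditional expectation. The free records form a shuffled sample of size at most $n$, in which all the $X_i$ and $Y_j$ are independent of each other, of the contextual variables and of the matching. The conditional expectation is therefore
$$\sum_{i,j}Q^{\rm free}_{ij}\,s_0(X_i,Y_j\mid Z_i,Z'_j),$$
where $Q^{\rm free}$ is the matrix of match probabilities of that sample. Given the contextual variables, these terms are orthogonal. By Corollary 1, the second moment is at most $CN\sup\|s_0\|^2$.

For the reverse inequality, use $\mathcal I\ge\operatorname{Cov}(T,\text{score})^2/\operatorname{Var}T$, which holds for any statistic $T$. The choices $\sum_is_1(X_i)$ and $\sum_js_2(Y_j)$ give $\mathcal I\ge n\|s_1\|^2$ and $\mathcal I\ge n\|s_2\|^2$.

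Now take $T=\sum_{i,j}q_{ij}s_0(X_i,Y_j)$. Only the true links contribute to the covariance, which equals $N\|s_0\|^2$. Their sum has variance at most $N\|s_0\|^2/c$. Two of the other terms are orthogonal unless they involve the same two units. So $\operatorname{Var}T\le CN\|s_0\|^2/c$ by (1). $\square$

## Appendix C. Proofs for Section 4

### C.1 Upper Bounds

Let $\mu=EY$, $p_I=F_0(I)$ and $c_I=\int_I(m_0-\mu)\,dF_0$. On each interval, compare (2) with the mean $\mu+c_I/p_I$ of $m_0$. The oscillations of $m_0$ over the intervals sum to at most $2$, so
$$\int|\widehat m-m_0|\,dF_0\le\frac2d+|\bar Y-\mu|+C\sum_I\Big|p_I-\frac1d\Big|+\sum_I\Big|\frac{T_I}{N_1}-c_I\Big|.$$
Each $p_I$ has a Beta law, with mean $1/d+O(1/n)$ and variance $O(1/(dn))$. The second and third terms therefore have expectation $\lesssim\sqrt{d/n}$.

By (1), $E\sum W_{ij}^2\le2N$. Let $D=\sum_{i\le n_1}W_{i\pi(i)}$. Centering the rows and columns of the matrix $(\mathbf 1_{\pi(i)=j})$ changes it by at most $2$ in Frobenius norm. Hence
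$$\Big|D-\sum_{i\le n_1}q_{i\pi(i)}\Big|\le2\Big(\sum q_{ij}^2\Big)^{1/2}.$$
The sum on the left has mean $N_1$ and variance at most $N_1$. Thus $E(D-N_1)^2\lesssim N$.

Since $W$ is centered, $T_I=\sum W_{ij}a_ib_j$ with $a_i=\mathbf 1_I(X_i)-p_I$ and $b_j=Y_j-\mu$. Condition on $\pi$ and the contextual variables, and write
$$T_I-Dc_I=\sum_iW_{i\pi(i)}\big(a_ib_{\pi(i)}-c_I\big)+\sum_ia_i\sum_{j\ne\pi(i)}W_{ij}b_j .$$
Given the partition, the first sum has independent centered terms, and its second moment is $\lesssim p_I\sum W_{ij}^2$.

Expand the square of the second sum, and add over $I$. The terms with equal row indices contribute $\lesssim\sum W_{ij}^2$, because $\sum_Ia_i^2\le2$ and the $b_j$ are independent and centered. For $i\ne i'$, the product $a_ib_ja_{i'}b_{j'}$ has mean zero unless $j=\pi(i')$ and $j'=\pi(i)$. In that case its mean given the partition is $c_I^2$. As $\sum_I|c_I|\le2$, these terms also contribute $\lesssim\sum W_{ij}^2$.

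Consequently $\sum_IE(T_I-N_1c_I)^2\lesssim N$. The risk of (2) is therefore $\lesssim1/d+\sqrt{d/N}\lesssim N^{-1/3}$.

For Theorem 4 we also need the rate $\rho_n$. Let $L_0$ be the distribution function of $m_0(X)$. There is an estimator $\widehat L$, based on the $Y_j$ alone, whose expected Wasserstein distance $W_1(\widehat L,L_0)$ is $\lesssim\rho_n$, uniformly over laws on $[-1,1]$.

For symmetric Gamma noise, this is Theorem 3.1 of Dedecker, Fischer and Michel (2015), with the uniformity given by their Proposition 3.1. Its conditions hold because the noise has exponential tails, and the reciprocal of its characteristic function is smooth and, together with its derivative, is $O(1+|t|^\beta)$. For Gaussian noise, apply the upper bound of Rigollet and Weed (2019) conditionally on the $X_i$. It estimates the empirical law of the $m_0(X_i)$ at the rate $\rho_n$ in $W_1$, and that law is within $O(n^{-1/2})$ of $L_0$ in expectation.

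We may take $\widehat L$ supported on $[-1,1]$. Let $\mathbb F_n$ be the empirical distribution function of the $X_i$. By monotonicity, the loss of $\widehat L^{-1}\circ\mathbb F_n$ is at most $W_1(\widehat L,L_0)+4\|\mathbb F_n-F_0\|_\infty$, whose expectation is $\lesssim\rho_n$. $\square$

### C.2 A Preparatory Lemma

We use the van Trees inequality (see Gill and Levit, 1995) on a section of a cube.

**Lemma 1.** *Let $\mathcal V\subset\mathbb R^d$ be a subspace, and consider a model indexed by $\omega\in\mathcal V\cap[-1,1]^d$ that is continuously differentiable in total variation. Suppose the Fisher information is at most $\mathcal I_0$, at every $\omega$, along each vector of some orthonormal basis of $\mathcal V$. Then every bounded estimator satisfies*
$$\sup_\omega E|\widehat\omega-\omega|^2\ge\frac{\dim\mathcal V}{2\mathcal I_0+20}.$$

*Proof.* Take the prior density on $\mathcal V$ proportional to $\prod_l(1-\omega_l^2)_+^2$. By integration by parts, its Fisher information along a unit vector $e\in\mathcal V$ is $\sum_le_l^2E\chi(\omega_l)$, where $\chi(t)=4(1+t^2)/(1-t^2)^2$.

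Unless $\omega_l$ vanishes on $\mathcal V$, its marginal density is $(1-t^2)^2$ times an even function, which is log-concave by the theorem of Prékopa (1973). That function is non-increasing in $|t|$, whereas $\chi$ is increasing in $|t|$. So $E\chi(\omega_l)$ is at most the mean of $\chi$ under the density proportional to $(1-t^2)^2$, which is $10$.

For a basis vector $e$, integrate by parts the derivative of $E_\omega\langle\widehat\omega-\omega,e\rangle$ against the prior, and apply the Cauchy–Schwarz inequality. This gives
$$1\le\big(\sqrt{\mathcal I_0}+\sqrt{10}\big)\big(E\langle\widehat\omega-\omega,e\rangle^2\big)^{1/2}.$$
Square and sum over the basis. $\square$

### C.3 Lower Bounds

Take $X$ uniform, $d$ even and $h=2/d$. Let $\psi(t)=(6t^2-6t+1)/2$ on $[0,1]$. Then $|\psi|\le1/2$ and $\int\psi=\int t\psi=0$. Divide $[-1,1]$ into $d$ cells of length $h$, and let $\psi_l$ be $\psi$ with its argument rescaled to the $l$th cell. For $\omega\in[-1,1]^d$, let $\mu_\omega$ have density $(1+\sum_l\omega_l\psi_l)/2$, and let $m_\omega$ be its quantile function.

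On the $l$th interval of length $1/d$, the function $m_\omega$ depends only on $\omega_l$, with derivative $O(1/d)$. On that interval, the $L_1$ distance between $m_\omega$ and $m_{\omega'}$ equals the area between the two distribution functions. This area is a constant times $d^{-2}|\omega_l-\omega'_l|$.

Given $\widehat m$, choose $\widehat\omega_l\in[-1,1]$ to minimize the $L_1$ distance to $\widehat m$ on the $l$th interval. Then $\|\widehat m-m_\omega\|_1\gtrsim d^{-2}|\widehat\omega-\omega|^2$. By Lemma 1, the minimax risk is $\gtrsim1/d$ once we find a subspace with $\dim\mathcal V\gtrsim d$ and $\mathcal I_0\lesssim1$.

Below, $e$ is a unit vector and $\psi_e=\sum_le_l\psi_l/2$. Note that $\int(\partial_em_\omega)^2\lesssim d^{-3}$.

*Known noise.* Let $f$ be the noise density and $g(y)=\inf_{|t|\le1}f(y-t)$. The density $f(y-m_\omega(x))$ of $(X,Y)$ is at least $g(y)$. So Assumption A1 holds, with $G_1$ uniform and $G_2$ proportional to $g$. We check below that
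$$\sup_{|t|\le1}\int\frac{f'(y-t)^2}{g(y)}\,dy<\infty.\tag{8}$$
The law of $X$ does not depend on $\omega$, and the density of $Y$ has derivative $f*\psi_e$. Theorem 2 therefore gives
$$\mathcal I\lesssim n\int\frac{(f*\psi_e)^2}g+Nd^{-3}.\tag{9}$$
We take $d$ of order $\max(N^{1/3},1/\rho_n)$, with a large constant. It remains to choose $\mathcal V$ so that the first term in (9) is bounded.

For Gaussian noise, $g(y)\gtrsim f(y)\exp(-C|y|)$, which implies (8). Let $r=d/2$, and let $\mathcal V$ consist of the vectors $e$ for which $\psi_e$ is orthogonal to the polynomials of degree less than $r$. Then $\dim\mathcal V\ge d/2$. Apply Cauchy's estimate to the Taylor remainder of $t\mapsto f(y-t)$, on the circle of radius $\sqrt r\ge2$. This gives
$$|f*\psi_e(y)|\lesssim r^{-r/2}f(y)\exp\big\{C(\sqrt r\,|y|+r)\big\}.$$
The integral in (9) is thus at most $(C/r)^r$, which is at most $1/n$ by the choice of $d$.

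For symmetric Gamma noise, $f$ is the density of a difference of two Gamma variables, so $g(y)\gtrsim\exp(-3|y|/(2b))$. On the lines $\operatorname{Im}t=\pm3/(4b)$, the characteristic function is $O((1+|t|)^{-\beta})$. Plancherel's identity on these lines gives (8), because $\beta>3/2$. With $r=\lceil\beta\rceil$ and $\nabla_h$ the difference operator of step $h$, it also gives
$$\sup_{|t|\le1}\int\frac{(\nabla_h^rf(y-t))^2}{g(y)}\,dy\lesssim\int\frac{\min\{1,h(1+|t|)\}^{2r}}{(1+|t|)^{2\beta}}\,dt\lesssim h^{2\beta-1}.$$
Let $\mathcal V$ be spanned by the vectors with entries $(-1)^j\binom rj$, $0\le j\le r$, placed on disjoint groups of $r+1$ consecutive cells. Then $\dim\mathcal V=\lfloor d/(r+1)\rfloor$. For such a vector, $f*\psi_e$ is a constant times $\psi_l*\nabla_h^rf$. By Minkowski's inequality, the integral in (9) is $\lesssim h^{2\beta+1}\lesssim1/n$. This proves Theorem 4.

*Unknown noise.* We let the noise vary with $\omega$ so that the law of $Y$ stays fixed. Let $f$ be the Laplace density with variance $\sigma^2$, and let $b$ be its scale. Put $\mu^*_\omega=(1-p)\delta_0+p\mu_\omega$, for a small constant $p$.

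The quantile function $m^*_\omega$ of $\mu^*_\omega$ consists of the two halves of $m_\omega$, compressed by the factor $p$, with the value $0$ in between. The reduction to Lemma 1 applies to it unchanged.

Work in the convolution algebra of signed measures with the norm $\int\exp(|t|/b)\,d|\cdot|(t)$. For $p$ small, the Neumann series gives an inverse $\iota_\omega$ of $\mu^*_\omega$ within distance $1/2$ of $\delta_0$. Define $f_\omega=f*\iota_\omega$. Since $f(y-t)\le\exp(|t|/b)f(y)$, we have
$$f/2\le f_\omega\le3f/2,\qquad|f'_\omega|\lesssim f,\qquad f_\omega*\mu^*_\omega=f.$$
As $\mu^*_\omega$ is centered, $f_\omega$ is a centered density with variance at most $\sigma^2$.

Next, $\partial_ef_\omega=-p\,f*\psi_e*\iota_\omega*\iota_\omega$. The primitive of $\psi_e$ has $L_1$ norm $\lesssim d^{-2}\sum_l|e_l|\le d^{-3/2}$. Integration by parts therefore gives $|\partial_ef_\omega|\lesssim d^{-3/2}f$.

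Apply Theorem 2 to the density $f_\omega(y-m^*_\omega(x))$, with $G_1$ uniform, $G_2$ of density $f$ and $c=1/2$. Neither marginal depends on $\omega$, so $s_1=s_2=0$ and $\mathcal I\lesssim Nd^{-3}$. Taking $\mathcal V=\mathbb R^d$ and $d\asymp N^{1/3}$ proves Theorem 3. $\square$
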